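\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\EXP}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dcp}{C^{\bigtriangleup}(n)}
\newcommand{\preds}{\operatorname{pred}}
\newcommand{\succs}{\operatorname{succ}}
\newcommand{\outd}{\operatorname{out}}
\newcommand{\ind}{\operatorname{in}}
\newcommand{\lc}{\operatorname{lc}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\begin{document}

\title[Random Edge on Oriented Dual Cyclic 4-Polytopes]
{Random Edge on Unique Sink Orientations of\\ Dual Cyclic 4-Polytopes:\\
The Coefficient Six and the Role of Acyclicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We determine the worst case of the random edge pivot rule on acyclic
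  unique sink orientations (AUSOs) of the dual cyclic 4-polytope with
  $n$ facets, up to lower order terms. We construct AUSOs on which it
  takes $6n-O(\sqrt{n\log n})$ steps in expectation, and we prove that
  the expectation is less than $6n$ on every AUSO. This is the sharp
  form of an $O(n)$ bound of Gillmann.
  Acyclicity cannot be dropped: the same polytopes have unique sink
  orientations that are acyclic on every facet and on which random edge
  takes $2^{\Omega(n)}$ steps.
\end{abstract}

\maketitle

\section{Introduction}

A bounded non-degenerate linear program asks for the lowest vertex of a
simple $d$-polytope with $n$ facets. The \emph{simplex algorithm} walks
down to this vertex along edges, and a \emph{pivot rule} tells it which
descending edge to take. Klee and Minty \cite{KM72} showed that the walk
can be exponentially long in $d$. Their examples have since been adapted
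to many deterministic rules, see \cite{AZ99}. Randomization helps: the
random facet rule of Kalai \cite{Kalai92} and of Matou\v{s}ek, Sharir,
and Welzl \cite{MSW96} takes a sub-exponential number of steps in
expectation.

Upper bounds of this kind often use very little about the objective
function. Direct each edge towards its lower end. The resulting digraph
has no directed cycle, and every nonempty face contains exactly one sink.
Any orientation with these two properties is called an \emph{acyclic
unique sink orientation (AUSO)}, whether or not it comes from a linear
function.

\paragraph{Random Edge}
The \emph{random edge} rule leaves each vertex along an outgoing edge
chosen uniformly at random. G\"artner and Kaibel \cite{GK07} bounded its
expected number of steps by $13N/\sqrt d$ on AUSOs with $N$ vertices.
Lower bounds that are super-polynomial in $d$ were found by Matou\v{s}ek
and Szab\'o \cite{MS06} and by Hansen and Zwick \cite{HZ16} for AUSOs of
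cubes, and by Friedmann, Hansen, and Zwick \cite{FHZ11} for linear
programs. Morris \cite{Morris02} constructed unique sink orientations of
cubes, with directed cycles, on which random edge takes far more steps
than there are vertices.

\paragraph{Small dimensions}
In dimension three every pivot rule takes $O(n)$ steps, so rules are
compared by the leading constant. Kaibel, Mechtel, Sharir, and Ziegler
\cite{KMSZ05} call it the \emph{linearity coefficient}. They placed the
coefficient of random edge between $1.3473$ and $1.4943$.

In dimension four the number of vertices can be as large as $n(n-3)/2$.
This is attained by $\dcp$, the dual of the cyclic 4-polytope with $n$
vertices. Gillmann \cite{Gillmann06} proved that random edge nevertheless
takes $O(n)$ expected steps on every AUSO of $\dcp$. His proof divides
the vertices into twelve classes with at most $n$ layers each, and spends
at most four expected steps per layer. It thus gives the bound $48n$. No
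lower bound for random edge is given there.

\subsection{Results}

We ask how far Gillmann's theorem can be improved, both in its conclusion
and in its hypothesis. For the conclusion, the best possible coefficient
is six.

\begin{theorem}\label{thm:main}
  Let $t(n)$ be the maximum, over all AUSOs of $\dcp$ and all starting
  vertices, of the expected number of steps of random edge. Then, for
  $n\ge6$,
  \[
    6n-O\bigl(\sqrt{n\log n}\bigr)\;\le\; t(n)\;<\;6n .
  \]
\end{theorem}

For the hypothesis, we keep all conditions on the proper faces and give
up only the acyclicity of the whole graph. The running time then jumps
from linear to exponential. In contrast to Morris's examples, the
dimension is fixed.

\begin{theorem}\label{thm:cyclic}
  There is a constant $c>0$ such that, for all large $n$, the graph of
  $\dcp$ has an orientation with the following properties.
  \begin{enumerate}
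  \item Every nonempty face, including $\dcp$ itself, has a unique sink.
    The global sink can be reached from every vertex.
  \item No facet contains a directed cycle.
  \item From a suitable starting vertex, random edge takes at least
    $2^{cn}$ steps with probability at least $1-2^{-cn}$.
  \end{enumerate}
  The same holds for the product of an $\lfloor n/2\rfloor$-gon and an
  $\lceil n/2\rceil$-gon.
\end{theorem}

Section~\ref{sect:upper} proves the upper bound of
Theorem~\ref{thm:main} and Section~\ref{sect:lower} the lower bound.
Theorem~\ref{thm:cyclic} is proved in Section~\ref{sect:cycles}. We do
not claim that the AUSOs of Section~\ref{sect:lower} come from linear
functions. For linear functions on realizations of $\dcp$,
Section~\ref{sect:linear} shows that the coefficient lies between three
and six, and we do not determine it.

We now outline the proof of Theorem~\ref{thm:main}. It uses no theorem of
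\cite{Gillmann06}, but it takes several ideas from that paper. These are
to study the sources and sinks of the $n$ large 2-faces, to measure
progress by counting sources among the predecessors of a vertex, to carry
edge directions from one large 2-face to the next, and the observation
that all these sources precede all these sinks.

\paragraph{Two Steps per Unit of Progress}
Suppose that every vertex but the sink has an outgoing edge that makes
progress. A vertex of out-degree two takes this edge with probability
$\frac12$. Vertices of out-degree three do worse, and vertices of
out-degree one do better. By reversing the walk we show that the gains
cover the losses, up to an additive constant.

\paragraph{Special Vertices}
The graph of $\dcp$ is a grid on a M\"obius strip. We call a vertex
special if it is the source or the sink of a large 2-face, or if it lies
on the rim of the strip. There are at most $3n$ special vertices. We show
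that there is always an outgoing edge which gains a special predecessor
or loses a special successor, and that each special vertex needs to be
counted only once. This replaces the twelve classes of
\cite{Gillmann06}.

\paragraph{A Slow Orientation}
A matching example must make the walk pay two steps for almost every
source, every rim vertex, and every sink. In our example the walk makes
three trips around the large 2-faces, one for each kind of special
vertex.

\subsection{Notation}

We write $v\to w$ for an arc. We write $v\preceq w$ if there is a
directed path, possibly of length zero, from $v$ to $w$, and $v\prec w$
if in addition $v\ne w$. Set
\[
  \preds[v]:=\{u: u\preceq v\},\qquad \succs[v]:=\{w: v\preceq w\}.
\]
The out-degree and in-degree of $v$ are $\outd(v)$ and $\ind(v)$. The
number of steps that random edge takes to reach the global sink is
denoted by $T$.

\section{Preliminaries}

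\subsection{Acyclic Unique Sink Orientations}

We use the following criterion of Joswig, Kaibel, and K\"orner.

\begin{theorem}[{\cite[Theorem 5]{JKK02}}]\label{thm:jkk}
  An acyclic orientation of the graph of a simple polytope is an AUSO if
  every 2-face has exactly one sink.
\end{theorem}

A polygon has as many sources as sinks. Hence reversing all arcs of an
AUSO gives an AUSO. In particular, every face of an AUSO has a unique
source, and each vertex of the face lies on a directed path from this
source to the sink of the face.

\subsection{Bounding the Running Time by Counting Arcs}

The next statement is a version of \cite[Theorem 2.2]{Gillmann06} in
which the factor four is reduced to two.

\begin{theorem}\label{thm:count}
  In an AUSO of a simple 4-polytope, let some arcs be called
  \emph{productive}. Suppose that every vertex other than the global sink
  has a productive outgoing arc, and that every directed path to the
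  global sink has at most $M$ productive arcs. Then $\EXP[T]<2M+1$ for
  every starting vertex.
\end{theorem}

\begin{proof}
  Let $v_0,\dots,v_T$ be the random path. We may assume that $v_0$ is not
  the sink. The step from $v_t$ is productive with conditional
  probability at least $1/\outd(v_t)$. So
  $\EXP\sum_{t<T}1/\outd(v_t)\le M$, and therefore
  \begin{equation}\label{eq:count}
    \EXP[T]\le 2M+\EXP\sum_{t=0}^{T-1}\Bigl(1-\frac{2}{\outd(v_t)}\Bigr).
  \end{equation}
  The term for $t=0$ is at most $\frac12$. In the other terms
  $k=\outd(v_t)$ is $1$, $2$, or $3$, and for these values
  $1-\frac2k\le\frac13\log_3\frac{k}{4-k}$. Thus the sum in
  \eqref{eq:count} is at most $\frac12+\frac13\log_3W$, where
  \[
    W:=\prod_{t=1}^{T-1}\frac{\outd(v_t)}{\ind(v_t)} .
  \]
  Summing over all directed paths from $v_0$ to the sink, and using
  $\ind(v_T)=4$, we get
  \[
    \EXP[W]=\frac{4}{\outd(v_0)}\sum_{\text{paths}}\;
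    \prod_{t=1}^{T}\frac1{\ind(v_t)} .
  \]
  The last sum is the probability that random edge on the reversed
  orientation, started at $v_T$, visits $v_0$. Hence $\EXP[W]\le4$. By
  Jensen's inequality, the expectation on the right of \eqref{eq:count}
  is at most $\frac12+\frac13\log_34<1$.
\end{proof}

\subsection{Combinatorics of Dual Cyclic Polytopes}

Let $n\ge6$. By Gale's evenness condition \cite{Ziegler98}, the facets of
$\dcp$ can be labeled $f_i$, $i\in\Z_n$, so that the vertices are exactly
the intersections
\[
  (x,y)=(y,x):=f_x\cap f_{x+1}\cap f_y\cap f_{y+1},
  \qquad y-x\notin\{0,\pm1\}.
\]
Everything in this subsection can be read off from this description.

The \emph{large 2-faces} are $F_i:=f_i\cap f_{i+1}$. The \emph{rim
vertex} $m_i:=(i-1,i+1)$ lies on $F_{i-1}$, $F_i$, and $F_{i+1}$. Any
other vertex $(x,y)$ lies only on the large 2-faces $F_x$ and $F_y$. The
boundary of $F_i$ is the cycle
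\[
  m_i,\ (i,i+2),\ (i,i+3),\ \dots,\ (i,i-2),\ m_i ,
\]
and we call this its \emph{forward} direction. The faces $F_i$ and
$F_{i+1}$ share the \emph{rim edge} $m_im_{i+1}$, and their forward
directions agree on it. Every other edge lies in exactly one large
2-face. Two large 2-faces whose indices are not consecutive meet in
exactly one vertex.

The remaining 2-faces $f_g\cap f_h$ are called \emph{small}. They are
triangles if $h-g=\pm2$ and quadrangles otherwise, and they form a
M\"obius strip (cf.\ \cite{HZ02}). We unroll it to
\[
  \Sigma:=\{(x,y)\in\Z^2: 2\le y-x\le n-2\}.
\]
A point of $\Sigma$ stands for the vertex obtained by reducing it modulo
$n$, and paths in the graph can be lifted to $\Sigma$. The rim vertices
are the points on the two boundary lines. Every unit square with all four
corners in $\Sigma$ is a quadrangle of $\dcp$.

A \emph{direction} is one of the vectors $(\pm1,0)$, $(0,\pm1)$. The four
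edges at $u=(x,y)\in\Sigma$ correspond to the four directions $b$. If
$u+b\in\Sigma$, the \emph{$b$-edge} at $u$ leads to $u+b$. Otherwise it is
the rim edge leading to $u+b+a$, where $a$ is the direction perpendicular
to $b$ with $u+a\in\Sigma$. The two horizontal directions give the edges
of $F_y$ at $u$, and the two vertical directions give those of $F_x$.

\subsection{Orientations as Sign Tables}

The edges of $F_i$ are $F_i\cap f_g$ for $g=i+2,\dots,i-1$, in forward
order. Unless it is a rim edge, $F_i\cap f_g$ joins $(i,g-1)$ to $(i,g)$.
Write $\sigma(i,g)=+$ if this edge is directed forward, and
$\sigma(i,g)=-$ otherwise. A table $\sigma$ of signs defines an
orientation exactly if the two names of each rim edge get the same sign,
that is, if
\begin{equation}\label{eq:rim}
  \sigma(i,i+2)=\sigma(i+1,i)\qquad\text{for all } i .
\end{equation}
The facet $f_g$ contains $F_{g-1}$ and $F_g$, and we say that it lies
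\emph{between} them. For $h-g\notin\{0,\pm1\}$ we say that $f_g$
\emph{flips} $f_h$ if $\sigma(g-1,h)\ne\sigma(g,h)$.

\begin{lemma}\label{lem:table}
  Let $\sigma$ satisfy \eqref{eq:rim}. Suppose that each row
  $\sigma(i,\cdot)$ has exactly two sign changes in cyclic order, and
  that no two facets flip each other. Then every 2-face has a unique
  sink.
\end{lemma}

\begin{proof}
  The first assumption settles the large 2-faces. A quadrangle
  $f_g\cap f_h$ has a unique sink unless both pairs of opposite edges
  have different signs. A triangle $f_g\cap f_{g+2}$ has a unique sink
  unless both of its other edges differ in sign from its rim edge. In
  either case the exception says that the two facets flip each other.
\end{proof}

\subsection{Balanced Stages}
\label{sect:stages}

For independent uniform signs $\xi_1,\dots,\xi_N\in\{\pm1\}$, Hoeffding's
inequality and the union bound give
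\begin{equation}\label{eq:hoeffding}
  \Pr\Bigl[\max_{t\le N}|\xi_1+\dots+\xi_t|\ge r\Bigr]
  \le 2N e^{-r^2/(2N)} .
\end{equation}
In the lower bounds we cut the walk into \emph{stages}. During a stage
the walk moves from vertices off the rim that have exactly one horizontal
and one vertical outgoing arc. We give each stage its own sequence of $N$
signs, and let its $t$-th step be horizontal if $\xi_t=+1$ and vertical
otherwise. The sequence is \emph{$r$-balanced} if the event in
\eqref{eq:hoeffding} does not occur. In that case the numbers of
horizontal and vertical steps differ by less than $r$ throughout the
first $N$ steps of the stage.

\section{Runtime analysis of random edge on $\dcp$}
\label{sect:upper}

Fix an AUSO of $\dcp$. Let $q_i$ be the source and $s_i$ the sink of
$F_i$. Any two large 2-faces have a common vertex, so
\begin{equation}\label{eq:qs}
  q_i\preceq s_j\qquad\text{for all } i,j .
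\end{equation}

\begin{definition}
  The vertices in $X:=\{q_i,s_i,m_i: i\in\Z_n\}$ are \emph{special}, and
  all others are \emph{ordinary}. A point of $\Sigma$ is
  \emph{$b$-regular} if its $b$-edge is outgoing and its $(-b)$-edge is
  incoming. An arc $u\to w$ is \emph{quiet} if no special vertex $z$
  satisfies $u\prec z\preceq w$.
\end{definition}

For every direction $b$, an ordinary point is either $b$-regular or
$(-b)$-regular. A quiet arc ends at an ordinary vertex, so it has the
form $u\to u+a$ for some direction $a$.

\subsection{Investigating Quiet Arcs}

The first lemma is a local form of the sign transport in
\cite[Section~3.2]{Gillmann06}.

\begin{lemma}\label{lem:transport}
  Let $u\to w=u+a$ be quiet, where $u$ is none of the $s_i$. If $w$ is
  $b$-regular for a direction $b\perp a$, then so is $u$.
\end{lemma}

\begin{proof}
  Since $u$ is not the sink of a large 2-face, it suffices to show that
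  the $(-b)$-edge at $u$ is incoming. Suppose it is outgoing. Put
  $u_t:=u-tb$ and $w_t:=w-tb$. We show by induction that the following
  hold for all $t\ge0$:
  \begin{itemize}
  \item $u_t,w_t\in\Sigma$ and $u\preceq u_t\to w_t\preceq w$;
  \item the $(-b)$-edge is outgoing at $u_t$ and incoming at $w_t$.
  \end{itemize}
  This is a contradiction, because the points $u_t$ eventually leave
  $\Sigma$.

  The statements hold for $t=0$. Assume them for $t$. Since
  $u\prec w_t\preceq w$, the point $w_t$ is ordinary. So
  $w_{t+1}\in\Sigma$ and $w_{t+1}\to w_t$. If $u_{t+1}\notin\Sigma$, then
  the $(-b)$-edge at $u_t$ is a rim edge leading to $w_{t+1}$. Then
  $w_{t+1}$ is special and $u\prec w_{t+1}\prec w$, which is impossible.

  So $u_t,u_{t+1},w_{t+1},w_t$ form a quadrangle, and $w_t$ is its sink.
  As $u_{t+1}$ is not a second sink, we have $u_{t+1}\to w_{t+1}$. Now
  $u\prec u_{t+1}\prec w_{t+1}\prec w$, so both new points are ordinary.
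  The arcs $u_t\to u_{t+1}$ and $w_{t+1}\to w_t$ then give the second
  statement for $t+1$.
\end{proof}

\begin{lemma}\label{lem:exit}
  Let $z$ be special and none of the $s_i$. Let $z\to z+a$ be quiet, and
  let $z+a$ be $b$-regular, where $b\perp a$. Then the $b$-edge at $z$ is
  outgoing and not quiet.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:transport}, $z$ is $b$-regular. Suppose that its
  $b$-edge is quiet. Lemma~\ref{lem:transport}, applied to this arc,
  shows that $z$ is $a$-regular or $(-a)$-regular. It is $a$-regular
  because its $a$-edge is outgoing.

  A point that is $a$-regular and $b$-regular can be special only if it
  is a rim vertex, say $z=m_i$. Its $a$-edge and $b$-edge lead to
  ordinary vertices. So its two rim edges are the $(-a)$-edge and the
  $(-b)$-edge, and both are incoming. These are the edges of $F_i$ at
  $m_i$. Hence $z=s_i$, a contradiction.
\end{proof}

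\subsection{Investigating Early and Late Vertices}

A vertex $v$ is \emph{late} if $s_i\preceq v$ for some $i$, and
\emph{early} otherwise. An arc $v\to w$ is \emph{opening} if
$\preds[w]\setminus\preds[v]$ contains a special vertex. It is
\emph{closing} if $\succs[v]\setminus\succs[w]$ contains one. Note that
an arc which is not quiet is opening.

\begin{proposition}\label{prop:early}
  Every early vertex $v$ has an opening outgoing arc. If $v$ is early and
  ordinary, it also has an opening incoming arc.
\end{proposition}

\begin{proof}
  Suppose that $v$ is special. It is not the global sink, so it has an
  outgoing arc. Either this arc is not quiet, or Lemma~\ref{lem:exit}
  provides another one that is not quiet.

  Now let $v$ be ordinary. The global source is special, so we can choose
  a special vertex $z\prec v$ that is maximal with respect to $\prec$.
  Since $v$ is early, $z$ is none of the $s_i$. Define
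  \[
    Z:=\{w: z\prec w,\text{ and no special $z'$ satisfies }
    z\prec z'\preceq w\}.
  \]
  Then $v\in Z$, all vertices of $Z$ are ordinary, and all arcs from
  $Z\cup\{z\}$ into $Z$ are quiet. Moreover,
  \begin{equation}\label{eq:Z}
    z\prec w'\preceq w\ \text{ and }\ w\in Z
    \quad\Longrightarrow\quad w'\in Z .
  \end{equation}

  Take any directed path $z=v_0,v_1,\dots,v_L=v$ and lift it to $\Sigma$.
  By \eqref{eq:Z}, $v_1,\dots,v_L\in Z$. Let $v_1=z+a$, and choose
  $b\perp a$ so that $v_1$ is $b$-regular. Let $p$ be the largest index
  such that $v_t=z+ta$ for all $t\le p$. The points $v_1,\dots,v_p$ are
  $a$-regular, and by Lemma~\ref{lem:transport} they are all $b$-regular.
  So for $1\le t\le p$ there is an arc from $v_t$ to $w_t:=v_t+b$, and
  $z\prec w_t$.

  We claim that $w_p\notin Z$. If $w_t\in Z$, then $v_t\to w_t$ is quiet.
  By Lemma~\ref{lem:transport}, $w_t$ cannot be $(-a)$-regular, so there
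  is an arc from $w_t-a$ to $w_t$. For $t\ge2$ this gives
  $w_{t-1}\in Z$, by \eqref{eq:Z}. Thus $w_p\in Z$ would imply
  $w_1\in Z$, and there would be an arc from $z+b\in\Sigma$ to $w_1$. By
  Lemma~\ref{lem:exit}, $z\to z+b$ is an arc that is not quiet. But
  \eqref{eq:Z} gives $z+b\in Z$, so this arc is quiet. This contradiction
  proves the claim.

  The two arcs leaving $v_p$ go to $v_p+a$ and to $w_p$. If $p<L$, then
  $v_{p+1}$ could be neither of them, by the choice of $p$ and by the
  claim. So $p=L$. Since $w_L\notin Z$, there is a special $z'$ with
  $z\prec z'\preceq w_L$. By the maximality of $z$ we have
  $z'\notin\preds[v]$. Hence $v\to w_L$ is opening.

  We have also shown that every directed path from $z$ to $v$ stays in a
  single large 2-face. The two large 2-faces through $v$ meet only in
  $v$, so one of them misses $z$. Let $u\to v$ be the incoming arc in
  that face. This arc lies in no other large 2-face, so it lies on no
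  directed path from $z$ to $v$. Thus
  $z\in\preds[v]\setminus\preds[u]$, and $u\to v$ is opening.
\end{proof}

\begin{proposition}\label{prop:late}
  Every late vertex $v$ other than the global sink has a closing outgoing
  arc.
\end{proposition}

\begin{proof}
  If $v$ is special, all its outgoing arcs are closing. Let $v$ be
  ordinary, with $s_j\prec v$. By \eqref{eq:qs} and acyclicity,
  $v\preceq q_i$ holds for no $i$. So $v$ is early in the reversed AUSO,
  which has the same special vertices. By Proposition~\ref{prop:early},
  it has an opening incoming arc there. In the original AUSO this arc is
  outgoing and closing.
\end{proof}

\subsection{Proving the Upper Bound}

Call an arc $v\to w$ productive if $v$ is early and the arc is opening,
or if $v$ is late and the arc is closing. By
Propositions~\ref{prop:early} and~\ref{prop:late}, every vertex other
than the global sink has a productive outgoing arc.

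Consider a directed path to the global sink, and let $v^*$ be its first
late vertex. All vertices after $v^*$ are late too. Along the path,
$|X\cap\preds[v]|$ never decreases and $|X\cap\succs[v]|$ never
increases, and both are at least one. Every productive arc before $v^*$
raises the first number. Every productive arc after $v^*$ lowers the
second. As $\preds[v^*]\cap\succs[v^*]=\{v^*\}$, the number of productive
arcs is at most
\[
  \bigl(|X\cap\preds[v^*]|-1\bigr)+\bigl(|X\cap\succs[v^*]|-1\bigr)
  \le |X|-1\le 3n-1 .
\]
Theorem~\ref{thm:count} now gives $\EXP[T]<6n$. \qed

\section{A slow AUSO of $\dcp$}
\label{sect:lower}

\subsection{Defining the Orientation}

Let $n$ be large, $r:=\lceil4\sqrt{n\ln n}\,\rceil$, and $\ell:=n-40r$.
Split $\Z_n$ into the intervals
\[
  I:=\{1-20r,\dots,0\},\quad J:=\{1,\dots,\ell\},\quad
  K:=\{\ell+1,\dots,\ell+20r\}.
\]
The facet $f_g$ has \emph{class} $I$ if $g-1,g\in I$, and likewise for
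$J$ and $K$. The three remaining facets form the classes $I|J$, $J|K$,
and $K|I$. For $i\in J$ put
\[
  \varepsilon_i:=\begin{cases}
    - & \text{if } i\in\{1,\ell\},\\
    (-1)^i & \text{if } 10r\le i\le \ell-13r,\\
    + & \text{otherwise.}
  \end{cases}
\]
The alternation is that of the Klee--Minty examples. Define $\sigma(i,g)$
according to the class of $f_g$:
\[
  \begin{array}{c|cccccc}
           & I & I|J & J & J|K & K & K|I\\ \hline
    i\in I & - & - & - & + & + & -\\
    i\in J & \varepsilon_i & + & + & + & \varepsilon_i & -\\
    i\in K & + & + & - & - & - & -
  \end{array}
\]

\begin{proposition}\label{prop:auso}
  This table defines an AUSO of $\dcp$.
\end{proposition}

\begin{proof}
  \emph{The rim.} Both sides of \eqref{eq:rim} are $+$ if $i,i+1\in J$ or
  $i=\max K$. Both are $-$ in all other cases; for $i=0$ and $i=\ell$
  this uses $\varepsilon_1=\varepsilon_\ell=-$.

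  \emph{The 2-faces.} Every row has two cyclic sign changes, for either
  value of $\varepsilon_i$. Give rank $0$ to the facets of classes $I$
  and $K$, rank $1$ to those of class $J$, rank $2$ to $I|J$ and $J|K$,
  and rank $3$ to $K|I$. Facets of rank $0$ flip nothing, and those of
  rank $1$ flip only facets of rank $0$. The first two rows of the table
  agree in the columns $J|K$ and $K|I$. The last two rows agree in the
  columns $I|J$ and $K|I$. Hence every facet flips only facets of smaller
  rank, and Lemma~\ref{lem:table} applies.

  \emph{Acyclicity.} Write the vertices as $(x,y)$ with $x<y$ in
  $I\cup J\cup K$. Group them into six blocks, in the order
  \[
    I\times J,\quad I\times I,\quad I\times K,\quad K\times K,\quad
    J\times J,\quad J\times K .
  \]
  We claim that every arc between two blocks goes to the later one, and
  that the arcs within a block behave as follows.
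  \begin{itemize}
  \item In $I\times I$ and $K\times K$ they decrease $x+y$.
  \item In $J\times J$ and $I\times K$ they increase $x+y$.
  \item In $I\times J$ and $J\times K$ they either decrease the
    coordinate $j\in J$, or keep it and move the other coordinate in
    direction $\varepsilon_j$.
  \end{itemize}
  For edges that are not rim edges, the order of the blocks is checked in
  the columns $I|J$, $J|K$, $K|I$, and the three items in the other
  columns. The rim consists of four directed paths:
  \begin{itemize}
  \item forward from $m_1$ to $m_\ell$, through $I\times J$, $J\times J$,
    $J\times K$;
  \item backward from $m_1$ to $m_{\min I}$, through $I\times J$,
    $I\times I$, $I\times K$;
  \item backward from $m_{\max K}$ to $m_\ell$, through $I\times K$,
    $K\times K$, $J\times K$;
  \item forward from $m_{\max K}$ to $m_{\min I}$, within $I\times K$.
  \end{itemize}
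  These obey the claim as well. So there is no directed cycle, and
  Theorem~\ref{thm:jkk} completes the proof.
\end{proof}

\subsection{Proving the Lower Bound}

Start random edge at $(x,y)=(-3r,\ell-13r)$. We follow it through five
stages, each driven by $N=4n$ signs as in Section~\ref{sect:stages}. For
the first stage we also consider the products $\xi_1\cdots\xi_t$, and for
the fifth stage the products $(-\xi_1)\cdots(-\xi_t)$, where
$t=1,\dots,N$. Each of these is again a sequence of independent uniform
signs. By \eqref{eq:hoeffding}, all seven sequences are $r$-balanced with
probability at least $1-56/n$. Assume that they are. The bounds below
then show, step by step, that the walk stays where the stated outgoing
arcs are the only ones. They also show that each stage ends within $N$
steps.

\emph{Stage 1, in $I\times J$, until $y=10r$.} Each step either decreases
$y$ or adds $(-1)^y$ to $x$. Let $\eta_t$ be the value of $(-1)^y$ after
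$t$ steps, so that $\eta_t=\eta_0\,\xi_1\cdots\xi_t$. In both cases step
$t$ changes $x$ by $(\eta_{t-1}+\eta_t)/2$. After $t$ steps, $x$ has
therefore changed by
\[
  \eta_1+\dots+\eta_t+\tfrac12(\eta_0-\eta_t),
\]
which is at most $r$ in absolute value. Thus $-4r\le x\le-2r$ throughout.
There are $\ell-23r$ vertical steps, and so at least $2\ell-47r$ steps in
all.

\emph{Stage 2, in $I\times J$, until $x=1$.} We have $\varepsilon_y=+$
for $2\le y\le10r$, so each step increases $x$ or decreases $y$. There
are between $2r+1$ and $4r+1$ horizontal steps. Hence the stage ends with
$5r\le y\le9r$.

\emph{Stage 3, in $J\times J$, until $y=\ell+1$.} Each step increases $x$
or $y$. The difference $y-x$ stays between $4r$ and $10r$, so the walk
avoids the rim. The stage ends with $\ell-10r\le x\le\ell-3r$, after at
least $2\ell-19r$ steps.

\emph{Stage 4, in $J\times K$, until $x=\ell-13r$.} Here
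$\varepsilon_x=+$, so each step decreases $x$ or increases $y$. There are
between $3r$ and $10r$ horizontal steps. Hence the stage ends with
$\ell+2r\le y\le\ell+11r$.

\emph{Stage 5, in $J\times K$, until $x=10r$.} This is Stage~1 with the
two coordinates exchanged. We have $\ell+r\le y\le\ell+12r$ throughout,
and there are at least $2\ell-47r$ steps.

Altogether $T\ge6\ell-113r=6n-353r$ with probability at least $1-56/n$.
So $\EXP[T]\ge6n-O(\sqrt{n\log n})$, and Theorem~\ref{thm:main} is
proved. \qed

\section{Remarks}

\subsection{Orientations with Cycles}
\label{sect:cycles}

We prove Theorem~\ref{thm:cyclic}. The orientation makes the walk spiral
outward around the global source. On one side we place a wall made of
sinks of large 2-faces. In every round the wall catches the walk and
leads it back to the same vertex.

\paragraph{The orientation}
Let $k:=\lfloor n/40\rfloor$. Split $\Z_n$ into two intervals of sizes
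$\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Call the large 2-faces of
the first interval \emph{columns} and those of the second \emph{rows}.
Renumber the columns consecutively by $x\in[x_-,x_+]$ and the rows by
$y\in[y_-,y_+]$, where both ranges contain $[-9k,9k]$. In this
subsection, $(x,y)$ is the vertex on column $x$ and row $y$. Every facet
lies between two columns or between two rows, except for two \emph{border
facets}.

To each column we assign an interval of rows, and to each row an interval
of columns:
\[
  \begin{array}{c|c}
    \text{column} & \text{interval}\\ \hline
    x<0 & [y_+-1,\,y_+]\\
    x=0 & [0,\,y_+]\\
    x>0 & [y_-,\,y_+]
  \end{array}
  \qquad\quad
  \begin{array}{c|c}
    \text{row} & \text{interval}\\ \hline
    y\in\{y_-,y_+\} & [x_-,\,x_+]\\
    y_-<y\le-k & [x_-,\,4k]\\
    -k<y<0 & [0,\,4k]\\
    y=0 & [0,\,x_+]\\
    0<y<y_+ & [x_+-1,\,x_+]
  \end{array}
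\]
The edge $F\cap f$ of a large 2-face $F$ gets the sign $+$ if the facet
$f$ lies between two members of the interval of $F$. Otherwise it gets
the sign $-$. Both sides of \eqref{eq:rim} are $+$ for the two rim edges
shared by a column and a row, and $-$ for all other rim edges.

\paragraph{The 2-faces}
Each large 2-face has two sign changes. No facet flips a border facet. A
facet between columns can only flip facets between rows, and conversely.
Just two facets between columns flip anything.
\begin{itemize}
\item The facet between columns $-1$ and $0$ flips the facets within the
  rows $[0,y_+-1]$. Among the facets between rows, it is flipped only by
  those between $-k,-k+1$ and between $y_+-1,y_+$.
\item The facet between columns $0$ and $1$ flips the facets within the
  rows $[y_-,0]$. Among the facets between rows, it is flipped only by
  those between $0,1$ and between $y_+-1,y_+$.
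\end{itemize}
So no two facets flip each other. By Lemma~\ref{lem:table}, all 2-faces
have unique sinks.

\paragraph{The facets}
For each facet $f_g$ there is an $h$ such that $\sigma(g-1,h)$ and
$\sigma(g,h)$ are both opposite to the sign of the rim edge
$F_{g-1}\cap F_g$. If $f_g$ is a border facet, let $f_h$ be the other
one. Otherwise, use that the intervals of consecutive columns, or of
consecutive rows, have at least two common members.

Deleting these three edges cuts the graph of $f_g$ into two ladders, each
ending in a triangle. All three edges point from the same ladder to the
other. So a shortest directed cycle in $f_g$ would lie in one ladder and
have no chord. It would then bound a small 2-face, which is impossible.
Hence $f_g$ is acyclic, and by Theorem~\ref{thm:jkk} it has a unique
sink.

\paragraph{The global sink}
The vertex $s:=(x_+,y_+)$ is the sink of its row and of its column, so no
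arc leaves it. The sink of every row lies on a column, and the sink of
every column lies on row $y_+$. Thus $s$ can be reached from every
vertex, and it is the only global sink.

\paragraph{The walk}
Start at $(4k,0)$. In row $0$ the walk moves right or up. With
probability $1-2^{-\Omega(k)}$ it reaches row $1$ after fewer than $k/4$
horizontal steps. It then goes through four stages:
\[
  \begin{array}{l|l|l|l}
    \text{region} & \text{moves} & \text{until} & \text{ends near}\\ \hline
    x\ge0,\ y>0 & \text{left, up} & x=-1 & (0,4k)\\
    x<0,\ y>-k & \text{left, down} & y=-k & (-5k,-k)\\
    x\le0,\ y\le-k & \text{right, down} & x=1 & (0,-6k)\\
    0<x<4k,\ y<0 & \text{right, up} & x=4k & (4k,-2k)
  \end{array}
\]
Take $N=16k$ in \eqref{eq:hoeffding}. All four sign sequences are
$(k/4)$-balanced with probability $1-2^{-\Omega(k)}$. In that case the
coordinates of each endpoint differ from those in the last column by at
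most $5k/4+5<2k$. So the walk stays within $|x|,|y|\le8k$, each stage has
at most $N$ steps, and the last one ends at a vertex $(4k,y)$ with $y<0$.

For $y_-<y<0$ the vertex $(4k,y)$ is the sink of its row, and its only
outgoing arc points up. The walk is therefore led back to $(4k,0)$.

Thus each visit to $(4k,0)$ is followed by another one with probability
at least $1-2^{-3cn}$, for some constant $c>0$. By the union bound, the
walk completes at least $2^{cn}$ rounds with probability at least
$1-2^{-cn}$.

\paragraph{Products of two polygons}
Use the same signs on the full grid $[x_-,x_+]\times[y_-,y_+]$. Close
each row and each column to a cycle by one more edge of sign $-$. The new
quadrangles have two opposite edges of equal sign, and the others are
checked as above. Every facet is a prism. It is cut into two ladders by
its two closing edges together with a pair of edges of sign $+$. So the
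arguments for the facets, the global sink, and the walk apply unchanged.
This proves Theorem~\ref{thm:cyclic}. \qed

\subsection{Linear Orientations}
\label{sect:linear}

The upper bound of Theorem~\ref{thm:main} covers all generic linear
functions on all realizations of $\dcp$. For these it is off by a factor
of at most two.

\begin{proposition}
  There are a realization of $\dcp$, a generic linear function, and a
  starting vertex for which random edge takes at least
  $3n-O(\sqrt{n\log n})$ steps in expectation.
\end{proposition}

\begin{proof}
  For a real polynomial $p$ of degree at most four, let $\lc(p)$ be its
  coefficient of $t^4$. The functionals $p(1),\dots,p(n-1),\lc(p)$ are
  the points of the homogeneous moment curve at $1,\dots,n-1,\infty$. So
  for every $\delta>0$ the conditions
  \[
    p(1),\dots,p(n-1),\lc(p)\ge0,\qquad
    \lc(p)+\delta\sum_{i=1}^{n-1}p(i)=1
  \]
  define a realization of $\dcp$ with facets $f_1,\dots,f_n$. We minimize
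  $\varphi(p):=p(n-1)+n^{-4}p(1)$.

  Let $\delta\to0$. For $1\le x<y\le n-2$, the vertex $(x,y)$ tends to
  \[
    (t-x)(t-x-1)(t-y)(t-y-1).
  \]
  For this polynomial $p(n-1)$ is an integer and $0\le n^{-4}p(1)<1$. At
  every vertex of $f_n$ that is not on $f_1$, the value of $\varphi$
  tends to infinity. Hence the following holds for small $\delta$ and
  $x\ge2$. If $y\le n-3$, exactly the two forward edges at $(x,y)$ are
  improving, as they decrease $p(n-1)$. If $y=n-2$, then $p(n-1)=0$, and
  the only improving edge is the one that decreases $x$. All other edges
  at these vertices strictly increase $\varphi$, so a small generic
  perturbation of $\varphi$ keeps their directions.

  Take $r$ as in Section~\ref{sect:lower} and start at $(2,2r)$. By
  \eqref{eq:hoeffding}, with probability at least $1-8/n$ the walk avoids
  the rim and reaches $y=n-2$ with $x\ge n-3r$. This takes $2n-O(r)$
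  steps. It then needs $n-O(r)$ further steps to reach $x=1$.
\end{proof}

\subsection{Conclusion}

On AUSOs of dual cyclic 4-polytopes, the worst case of random edge is
two steps for each of $3n$ special vertices. Acyclicity is what makes
each of these vertices count only once, and Theorem~\ref{thm:cyclic}
shows that having AUSOs on all facets does not make up for it. We have
not determined the coefficient for linear functions on $\dcp$. A value
below six would measure exactly how much geometry helps random edge on
these polytopes.

\end{document}
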